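# ON PROVING VEINOTT'S POLICY IMPROVEMENT THEOREM BY A MINIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [9] Veinott treats the undiscounted Markovian decision problem with finite state and action sets and arbitrary chain structure. Howard's [5] policy improvement method finds a stationary policy of maximal average return. Blackwell [1] had observed, however, that it can stop short of a *1-optimal* policy, i.e., one whose loss in discounted return vanishes as the discount factor rises to 1. Veinott repaired this by adding a third test to Howard's two. His main result (Theorem 6 of [9], Theorem 1 below) says that each step of the enlarged method is a strict improvement. It also says that a stationary policy admitting no step is best among stationary policies, first in average return and then in bias.

The proofs known to us are of two kinds. One kind passes through the discounted problem. Veinott's first proof does so, building on Blackwell's theorems. So does the shortest earlier proof we know, that of Miller and Veinott [6] and Veinott [10] (see also [7], Chapter 10). It expands the discounted returns in Laurent series, compares them by means of the nonnegative discounted resolvent, and translates between signs at small interest rates and lexicographic signs of coefficients. The other kind avoids discounting, but uses the limiting matrix and treats recurrent and transient states separately. Veinott's second proof, which extends Howard's, is of this kind, as is the theory of Cao and Zhang [2].

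The purpose of this note is to prove the whole theorem with neither apparatus. We compare two policies by looking at a single state, one where their difference is lexicographically least (Lemma 1). This step replaces the expansion, the resolvent and the passage to small interest rates in the first kind of proof, and the classification of states in the second. All four parts of the theorem follow from it, as does the existence of the vectors in the statement. Section 4, which the theorem does not need, verifies that the final policy is 1-optimal. No result of the cited papers is assumed.

Several ingredients are borrowed. The first three columns of identity (4) below are Veinott's equations (13)–(15). The row-by-row lexicographic order, and the further coefficient that we call $w$, come from [6] and [10]. Lemma 1 is a truncated, finite-state form of the lexicographic positivity of the resolvent, which Dekker and Hordijk [3] use on a space of Laurent series. Its proof is the classical smallest-component argument for discounted equations, with the interest rate regarded as an infinitesimal, a point of view found in [4]. What we have not seen elsewhere is the direct application of that argument to the undiscounted equations, and the resulting proof of the theorem.

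**2. Notation and two lemmas.** The states are $1,\dots,S$, and $A_s$ is the finite nonempty set of actions in state $s$. Put $F=A_1\times\cdots\times A_S$. Each $f\in F$ has a column vector $r(f)$ of incomes and an $S\times S$ Markov matrix $Q(f)$. The $s$th rows of $r(f)$ and $Q(f)$ depend on $f$ only through the action $f(s)$.

For column vectors, $u\ge v$ is meant componentwise, and $u>v$ means $u\ge v$ and $u\ne v$. Row vectors are ordered lexicographically. A row is *positive* if it is nonzero and its first nonzero entry is positive, and $a\succeq b$ means that $a-b$ is positive or zero. This order is total, and it is preserved by addition and by multiplication by nonnegative numbers. Denote row $s$ of a matrix $B$ by $[B]_s$, and write $B\succeq C$ if $[B]_s\succeq[C]_s$ for every $s$. Finally, let $\sigma$ shift the columns of a matrix to the right:

$$\sigma(b_1,\dots,b_n)=(0,b_1,\dots,b_{n-1}).$$

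LEMMA 1. *Let $P$ be an $S\times S$ Markov matrix and $B$ an $S\times n$ matrix. If $(I-P)B+\sigma B\succeq0$, then $\sigma B\succeq0$.*

PROOF. Let $[B]_s$ be a least row of $B$. Shifting preserves the relation $\succeq$ between rows, so for every state $t$,

$$[\sigma B]_t\ \succeq\ [\sigma B]_s\ \succeq\ [PB-B]_s\ =\ \sum_j P_{sj}\,\big([B]_j-[B]_s\big)\ \succeq\ 0 .\qquad\blacksquare$$

The next lemma is classical. It serves only to define the vectors appearing in the theorem.

LEMMA 2. *For a Markov matrix $P$, the limit $P^*=\lim_{N\to\infty}N^{-1}\sum_{i=0}^{N-1}P^i$ exists and is the projection onto the kernel of $I-P$ along the range of $I-P$. If $P^*b=0$, then exactly one $v$ satisfies $(I-P)v=b$ and $P^*v=0$.*

PROOF. Suppose $u=(I-P)v$ and $(I-P)u=0$. Then $B=(u,-v)$ satisfies $(I-P)B+\sigma B=0$, and Lemma 1 applied to $\pm B$ gives $u=0$. Counting dimensions, we see that the kernel and range of $I-P$ are complementary. The averages fix the kernel and send $(I-P)v$ to $N^{-1}(v-P^Nv)$, which tends to $0$. This proves the first assertion. The second holds because $I-P$ is one-to-one on its range and so maps that range, which is the kernel of $P^*$, onto itself. ∎

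For $f\in F$ write $Q^*(f)=Q(f)^*$. The *average return* is $x(f)=Q^*(f)r(f)$. By Lemma 2 there are, in turn, unique vectors $y(f)$ (the *bias*), $z(f)$ and $w(f)$ that are annihilated by $Q^*(f)$ and satisfy

$$\begin{aligned}
[I-Q(f)]\,x(f)&=0, & [I-Q(f)]\,y(f)+x(f)&=r(f),\\
[I-Q(f)]\,z(f)+y(f)&=0,\qquad & [I-Q(f)]\,w(f)+z(f)&=0 .
\end{aligned}\tag{1}$$

Here $x,y,z$ are the vectors of [9]. The vector $w$ enters only the proof and need never be computed. As in [9], put

$$F'=\{f\in F: x(f)\ge x(g)\text{ for all }g\in F\},\qquad F''=\{f\in F': y(f)\ge y(g)\text{ for all }g\in F'\}.$$

**3. The improvement theorem.** Fix $f\in F$. For $g\in F$ let $T(g)$ be the $S\times4$ matrix with columns

$$\begin{aligned}
\psi&=Q(g)x(f)-x(f),\\
\gamma&=r(g)+Q(g)y(f)-y(f)-x(f),\\
\theta&=Q(g)z(f)-z(f)-y(f),\\
\kappa&=Q(g)w(f)-w(f)-z(f),
\end{aligned}\tag{2}$$

and let $T_k(g)$ consist of its first $k$ columns. By (1) and (2),

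$$[T(g)]_s\ \text{depends on $g$ only through $g(s)$, and is zero if }g(s)=f(s).\tag{3}$$

Veinott's tests (i), (ii), (iii) are $\psi_s\ge0$, $\gamma_s\ge0$, $\theta_s\ge0$. In the present notation his two sets of improvements are as follows.

- $G(f)$ is the set of $g$ such that $T_2(g)\succeq0$, $T_2(g)\ne0$, and $g(s)=f(s)$ whenever $[T_2(g)]_s=0$.
- $H(f)$ is the set of $g$ such that $T_2(g)=0$, $\theta>0$, and $g(s)=f(s)$ whenever $\theta_s=0$.

THEOREM 1 (Veinott). *The following hold for every $f\in F$.*

(a) *$G(f)=\emptyset$ implies $f\in F'$.*

(b) *$G(f)\cup H(f)=\emptyset$ implies $f\in F''$.*

(c) *Each $g\in G(f)$ has $x(g)>x(f)$, or else has $x(g)=x(f)$ and $y(g)>y(f)$.*

(d) *Each $g\in H(f)$ has $x(g)=x(f)$. It also has $y(g)>y(f)$, or else has $y(g)=y(f)$ and $z(g)>z(f)$.*

PROOF. Given $g\in F$, write $\Delta x=x(g)-x(f)$ and so on, and let $\Delta_k$ consist of the first $k$ columns of $(\Delta x,\Delta y,\Delta z,\Delta w)$. Equations (1) for $g$, together with (2), give

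$$[I-Q(g)]\Delta_k+\sigma\Delta_k=T_k(g),\qquad 1\le k\le4.\tag{4}$$

Since $\sigma\Delta_{k+1}=(0,\Delta_k)$, Lemma 1 applied to $\pm\Delta_{k+1}$ shows for $k=1,2,3$ that

$$T_{k+1}(g)\succeq0\ \text{ implies }\ \Delta_k\succeq0,\qquad T_{k+1}(g)\preceq0\ \text{ implies }\ \Delta_k\preceq0.\tag{5}$$

We begin with (a) and (b). Suppose $[T_3(g)]_s$ is positive for some $g$ and $s$. Let $h$ agree with $g$ at $s$ and with $f$ elsewhere. By (3), $T(h)$ agrees with $T(g)$ in row $s$ and vanishes in the other rows. So $h\in G(f)$ if $[T_2(g)]_s\ne0$, and $h\in H(f)$ otherwise.

Hence if $G(f)$ is empty, then $T_2(g)\preceq0$ for every $g$, and (5) gives $\Delta x\le0$. This is (a). If $H(f)$ is empty too, then $T_3(g)\preceq0$ for every $g$, and (5) gives $(\Delta x,\Delta y)\preceq0$. For $g\in F'$ we have $\Delta x=0$, and therefore $\Delta y\le0$. This is (b).

For (c) and (d), take $k=2$ if $g\in G(f)$ and $k=3$ if $g\in H(f)$. In each state $s$, either $[T_k(g)]_s$ is positive, or $g(s)=f(s)$ and the whole row $[T(g)]_s$ vanishes by (3). Thus $T_{k+1}(g)\succeq0$, and (5) gives $\Delta_k\succeq0$. Also $T_k(g)\ne0$, so $\Delta_k\ne0$ by (4). The first nonzero column of $\Delta_k$ is therefore $>0$. This is (c). It is also (d), because for $g\in H(f)$ we have $T_2(g)=0$, and then the two halves of (5) give $\Delta x=0$. ∎

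Veinott's algorithm replaces $f$ by any member of $G(f)\cup H(f)$ for as long as there is one. By (c) and (d), each replacement lexicographically increases the list of $3S$ numbers formed by $x(f)$, then $y(f)$, then $z(f)$. Since $F$ is finite the algorithm stops, and by (b) it stops in $F''$. In particular $F''$ is not empty.

The proof of Theorem 1 uses nothing about $x,y,z,w$ beyond the linear equations (1). The one limit taken so far, in Lemma 2, only identifies a projection with the matrix $Q^*(f)$ of [9]. If $Q^*(f)$ is defined as that projection, the theorem and its proof hold over any ordered field.

**4. The connection with 1-optimality.** A policy is a sequence $\pi=(g_1,g_2,\dots)$ in $F$, and $f^\infty=(f,f,\dots)$. Put $Q_0(\pi)=I$ and $Q_n(\pi)=Q(g_1)\cdots Q(g_n)$. For $0<\beta<1$ let

$$V_\beta(\pi)=\sum_{n=0}^\infty\beta^nQ_n(\pi)\,r(g_{n+1}),\qquad U(\beta)=\sup_\pi V_\beta(\pi),$$

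the supremum being componentwise. A policy $\pi$ is 1-optimal if $U(\beta)-V_\beta(\pi)\to0$ as $\beta\nearrow1$.

Veinott interprets part (b) through the following result of [1]. We prove it so that the justification of his algorithm is complete here. The telescoping argument is a standard one; identities of this type for nonstationary policies are developed by Sladký [8].

THEOREM 2 (Blackwell). *For $g\in F$, the policy $g^\infty$ is 1-optimal if and only if $g\in F''$.*

PROOF. Let $\rho=(1-\beta)/\beta$. Fix $f\in F$, and with the notation (2) put

$$v=\rho^{-1}x(f)+y(f)+\rho z(f),\qquad d(g)=\rho^{-1}\psi+\gamma+\rho\theta .$$

Since $\beta^{-1}=1+\rho$, we have

$$r(g)+Q(g)v-\beta^{-1}v=d(g)-\rho^2z(f).$$

Take $g=g_{n+1}$, premultiply by $\beta^nQ_n(\pi)$, and sum over $n$. The terms in $v$ telescope, and $\rho^2/(1-\beta)=\rho/\beta$. Hence as $\beta\nearrow1$,

$$V_\beta(\pi)=\beta^{-1}v+\sum_{n=0}^\infty\beta^nQ_n(\pi)\,d(g_{n+1})+O(\rho),\tag{6}$$

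uniformly in $\pi$. For $\pi=f^\infty$ the sum vanishes by (3), so every $f\in F$ satisfies

$$\beta V_\beta(f^\infty)=\rho^{-1}x(f)+y(f)+O(\rho).\tag{7}$$

Now let $f\in F''$ be a point at which the algorithm stops. We saw in proving (b) that $T_3(g)\preceq0$ for all $g$. As $F$ is finite, $d(g)\le0$ for all $g$ once $\rho$ is small enough. Then (6) gives $V_\beta(\pi)\le V_\beta(f^\infty)+O(\rho)$ uniformly in $\pi$, so $f^\infty$ is 1-optimal.

It follows that $g^\infty$ is 1-optimal exactly when $V_\beta(g^\infty)-V_\beta(f^\infty)\to0$. By (7) this means $x(g)=x(f)$ and $y(g)=y(f)$, that is, $g\in F''$. ∎
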